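# Sharp Error Bounds For Rational Covariances In Semi-Supervised Learning On Graphs: Probit And One-Hot Methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** The probit and one-hot methods extend a few labels to a whole graph, using a rational function of the graph Laplacian as a prior covariance. Hoffmann, Hosseini, Ren and Stuart proved that they are consistent on a fixed graph as the coupling $\epsilon$ between clusters vanishes. We determine how the number of nodes $N$ and the degree $k$ of the rational function limit this result. Let $\rho=N\epsilon^{k+1}$. For all $N$ up to $\exp(\epsilon^{-1/(k+1)})$, the least achievable worst-case number of mislabelled nodes is zero when $\rho$ is small and has exact order $\rho\log^k\rho$ when $\rho$ is large. The Matérn covariance attains this rate. The lower bound holds on one graph for all rational functions of degree $k$ at once, so no data-driven choice of coefficients can improve on it.

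## 1. Introduction

Semi-supervised learning (SSL) uses the geometry of a large unlabelled data set to extend a handful of labels to all of its points. The goal of this article is to find how large a data set the probit and one-hot methods can label correctly, and how the answer depends on the regularizer.

Hoffmann, Hosseini, Ren and Stuart [10] proved consistency of both methods for a Matérn regularizer on a graph of fixed size. We let the graph grow and allow an arbitrary rational function of the graph Laplacian. We show that the degree of this function sets a sharp limit on the size of the data set, and that the Matérn choice is optimal in every degree.

### 1.1. Background And Literature Review

Graph Laplacian regularization for SSL was popularized by [17], and general functions of the Laplacian were proposed as kernels in [14]. The graph-based probit method is developed in [4].

The closest earlier work is [10], which uses the covariance
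$$C_\tau=\tau^{2\alpha}(L+\tau^2I)^{-\alpha}.\tag{1.1}$$
There a fixed disconnected graph is perturbed by edges of size $\epsilon$. Probit and one-hot are shown to be consistent when $\epsilon$, $\tau$ and the label noise tend to zero with $\epsilon=o(\tau^2)$. The constants depend on the graph, and no other function of $L$ is analyzed. The posterior contraction rates of [3], for the related regression problem, also concern a fixed number of nodes. Both papers recommend learning the parameters of (1.1) from data, as in [6].

For points sampled in $\mathbb R^d$, Laplacian regularization develops spikes at the labelled nodes as $N\to\infty$ [13]. Higher powers of the Laplacian remove them [7, 16], with a critical power determined by $d$. Spikes also cause the errors found here, but our setting has no dimension, and the critical power depends on $N$ and $\epsilon$.

Several results on clustering do track the size of the graph. In the notation of Definition 1.1 below:

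- Personalized PageRank, a rational function of degree one, finds a cluster from a typical seed up to a fraction $\mathcal O(\epsilon\theta^{-1}\log N)$ of its volume [1]. This requires only an average bound on the edges leaving the cluster.
- The low eigenspace of $L$ is entrywise close to the span of the cluster indicators when $\epsilon\theta^{-1}\log N$ is small [5].
- A semidefinite program recovers the clusters exactly, for every $N$, when $\epsilon<\theta/4$ [12].

The last result shows that the errors we exhibit are caused by the method and not by ambiguity in the data. We know of no earlier lower bound on the labelling error in terms of the degree of the covariance.

### 1.2. Problem Setup And Preliminaries

Let $Z=\{1,\dots,N\}$ with $N\ge3$. Let $W$ be a symmetric non-negative weight matrix with degree matrix $D$, and let $L=D-W$. The following definition is a version of the hypotheses of [10] that is uniform in $N$.

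**Definition 1.1 (Nearly-disconnected graphs).** Let $\theta,\nu\in(0,1)$. The class $\mathcal G_{\theta,\nu}(N,\epsilon)$ consists of graphs on $Z$, partitioned into clusters $\tilde Z_1,\dots,\tilde Z_K$, such that:

(a) every node has degree at most $1$, and every cluster has at least $\nu N$ nodes;

(b) the Laplacian of the subgraph induced on each cluster has second smallest eigenvalue at least $\theta$;

(c) the edges joining any one node to other clusters have total weight at most $\epsilon$.

**Assumption 1.2.** The true label $l(i)$ is constant on each cluster. Labels $y(j)=l(j)$ are observed on a set $Z'$ that meets every cluster and has at most $J$ elements. The noise model in the likelihood has scale $\gamma>0$ and a continuous, symmetric, positive, log-concave density $\psi$, with distribution function $\Psi$.

Thus we work on the event that the observed labels are exact, as do the consistency proofs of [10]. Its probability tends to one in the small noise limit considered there.

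Both methods minimize a quadratic form in $C^{-1}$ plus a misfit; see (2.1) and (3.1). We take $C=f(L)$ and call $f$ *admissible* if it is finite and positive on the spectrum of $L$. The *degree* of a real rational function $P/Q$ in lowest terms is $\max\{\deg P,\deg Q\}$. For integer $\alpha$, the covariance (1.1) has degree $\alpha$.

**Problem 1.3.** Given $k$, $N$ and $\epsilon$, how small can the worst-case number of mislabelled nodes be made by choosing $f$ of degree at most $k$? ◊

### 1.3. Main Contributions

Our main result answers Problem 1.3 up to constant factors.

**Theorem 1.4 (Optimal error in degree $k$).** *Fix $k\ge1$. Let $\epsilon$ be small, let $N\le\exp(\epsilon^{-1/(k+1)})$, and put $\rho=N\epsilon^{k+1}$. The following hold for probit and one-hot, for every $\gamma$ and $\psi$.*

(a) *The covariance (1.1), with $\alpha=k$ and $\tau^2$ a large constant multiple of $\epsilon$, mislabels $\mathcal O(\rho\log^k(2+\rho))$ nodes on every nearly-disconnected graph. In particular it makes no error when $\rho$ is small.*

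(b) *When $\rho$ is large, there is a nearly-disconnected graph, with $\mathcal O(k^2)$ equal clusters and one exact label in each, on which every admissible rational function of degree at most $k$ mislabels at least a constant multiple of $\rho\log^k\rho$ nodes.*

As a secondary result we find the point at which raising the degree stops helping.

**Theorem 1.5 (Unbounded degree).** *If $\epsilon\log N$ is small, a Matérn covariance of degree $\mathcal O(\log N)$ makes no error. If $\epsilon\log N$ is large, there is a nearly-disconnected graph on which every admissible function of $L$ mislabels almost half of the nodes.*

The formal statements are Theorems 2.8–2.10 for probit and Theorem 3.3 for one-hot.

**Remark 1.6.** Consistency in degree $k$ extends to $N\asymp\epsilon^{-(k+1)}$ and no further. For example, the regularizer $L+\tau^2I$ is reliable only up to $N\asymp\epsilon^{-2}$. If $N\asymp\epsilon^{-\beta}$ with $\beta>1$ not an integer, then the least degree giving uniform consistency is exactly $\lfloor\beta\rfloor$.

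The graph in Theorem 1.4(b) does not depend on $f$. The bound therefore holds even if $\gamma$ and all coefficients of $f$ are selected with knowledge of the graph and of every true label. ◊

### 1.4. Outline

Section 2 treats the probit method and section 3 the one-hot method. Section 4 contains our conclusions. The covariance estimates are proved in the appendices: the upper bounds in Appendix A and the constructions behind the lower bounds in Appendix B.

### 1.5. Notation

We write $i\sim j$ when $i$ and $j$ lie in the same cluster. The coordinate vectors are $\mathbf e_j$ and the indicator of a set $E$ is $\mathbf 1_E$. The matrix $C$ has entries $c_{ij}$ and columns $\mathbf c_j$. The orthogonal projection onto vectors that are constant on each cluster is $\Pi$. Norms are Euclidean.

The constants in $\lesssim$, $\asymp$ and $\mathcal O$ depend only on the parameters declared fixed in the relevant statement. They never depend on $N,\epsilon,\tau,\gamma,\psi,f$ or the graph.

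## 2. Binary Classification: The Probit Method

Subsection 2.2 reduces the labelling error to properties of the columns of $C$. These properties are stated in subsection 2.3 and applied in subsection 2.4.

### 2.1. Set-Up

The labels are $\pm1$. Node $i$ receives the label $\operatorname{sgn}(u_i^*)$, where $\operatorname{sgn}(0)=+1$ and $\mathbf u^*$ minimizes
$$\mathsf J(\mathbf u)=\tfrac12\langle\mathbf u,C^{-1}\mathbf u\rangle-\sum_{j\in Z'}\log\Psi\big(y(j)u_j/\gamma\big).\tag{2.1}$$
Since $\Psi$ is log-concave, the minimizer is unique. Setting the gradient to zero gives the representer theorem of [10, §2.4]:
$$\mathbf u^*=\sum_{j\in Z'}a_j\,y(j)\,\mathbf c_j,\qquad a_j=F\big(y(j)u^*_j\big),\qquad F(t)=\frac{\psi(t/\gamma)}{\gamma\Psi(t/\gamma)}.\tag{2.2}$$
The function $F$ is positive and non-increasing.

### 2.2. Properties Of The Probit Minimizer

We first show that the total coefficients of different clusters are comparable, whatever the value of $\gamma$.

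**Definition 2.1.** A covariance $C$ with non-negative entries is *$\Xi$-balanced* if there is $\Delta>0$ such that, for all $i,j\in Z'$,
$$c_{jj}\ge\Delta,\qquad c_{ij}\le\Xi\Delta,\qquad\text{and}\qquad c_{ij}\le\frac{\Delta}{16J}\ \text{ if } i\not\sim j.$$

**Lemma 2.2.** *Suppose $C$ is $\Xi$-balanced. Then probit labels node $i$ correctly whenever*
$$32J^2\Xi\max_{j\in Z',\,j\not\sim i}c_{ij}<\min_{j\in Z',\,j\sim i}c_{ij}.\tag{2.3}$$

*Proof.* Let $a=\max_ja_j$ be attained at $j_*$, and let $A_r$ be the sum of the $a_j$ over $Z'\cap\tilde Z_r$. By (2.2), $y(j_*)u^*_{j_*}\ge a\Delta/2$.

Take $j\in Z'\cap\tilde Z_r$. If $y(j)u_j^*\le a\Delta/2$, then $a_j\ge a$ because $F$ is non-increasing. Otherwise
$$a\Delta/2<y(j)u_j^*\le\Xi\Delta A_r+a\Delta/16.$$
In both cases $A_r\ge a/(4\Xi)$. For $i\in\tilde Z_r$ satisfying (2.3), it follows that
$$l(i)u_i^*\ge A_r\min_{j\in Z',\,j\sim i}c_{ij}-Ja\max_{j\in Z',\,j\not\sim i}c_{ij}>0.\qquad\square$$

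For the lower bound we use symmetry to remove the nonlinearity.

**Definition 2.3.** A *test pair* is a graph with two clusters $\tilde Z_\pm$, one labelled node $o_\pm\in\tilde Z_\pm$ in each, and an automorphism $\iota$ exchanging $o_+$ and $o_-$. Its *signal* is
$$\mathbf v_f=f(L)(\mathbf e_{o_+}-\mathbf e_{o_-}).$$

**Lemma 2.4.** *Consider a disjoint union of test pairs, with label $\pm1$ on each $\tilde Z_\pm$, and let $f$ be admissible. On each pair, $\mathbf u^*$ is a positive multiple of $\mathbf v_f$.*

*Proof.* The functional (2.1) splits into one term for each pair, and this term is invariant under $\mathbf u\mapsto-\mathbf u\circ\iota$. Uniqueness gives $u^*_{o_-}=-u^*_{o_+}$. Hence $a_{o_+}=a_{o_-}>0$ in (2.2). $\square$

### 2.3. Geometry Of Covariance Operators

The first proposition describes the Matérn covariance uniformly in $N$. It is proved in Appendix A.

**Proposition 2.5.** *Fix $\alpha\ge1$, $\theta$ and $\nu$. Consider a graph in $\mathcal G_{\theta,\nu}(N,\epsilon)$ and let $C=C_\tau$ with $\epsilon\le\tau^2\le1/\log N$. Put $\Delta_0=\tau^{2\alpha}+1/N$ and $\rho_\tau=N\epsilon\tau^{2\alpha}$.*

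(a) *For all $i,j$ we have $0\le c_{ij}\lesssim\Delta_0\lesssim c_{jj}$. Moreover $c_{ij}\gtrsim1/N$ if $i\sim j$, and $c_{ij}\lesssim\epsilon\tau^{-2}\Delta_0$ if $i\not\sim j$.*

(b) *Fix also $\xi>0$. If $\epsilon/\tau^2$ is below a sufficiently small constant, then for every $j$*
$$\big|\{i:\ i\not\sim j,\ c_{ij}>\xi/N\}\big|\lesssim\rho_\tau\log^\alpha(2+\rho_\tau).$$

The next proposition is the core of the article. It is proved in Appendices B.1–B.3.

**Proposition 2.6.** *Fix $k\ge1$ and $\theta$. There is $\delta>0$ with the following property. Suppose $\epsilon\le\delta$ and $\varrho:=n\epsilon^{k+1}\ge\delta^{-2}$, where $n$ is an integer, and put*
$$\omega=\min\{\log\varrho,\ \epsilon^{-1/(k+1)}\}.$$
*Then there is a list of $(k+1)(4k+1)$ test pairs in $\mathcal G_{\theta,1/2}(2n,\epsilon)$ such that the following holds. Let $f$ be any non-constant real rational function of degree at most $k$ with no pole on their spectra. On at least one pair in the list, $\mathbf v_f$ has one and the same strict sign on at least $\delta\varrho\omega^k$ unlabelled nodes of each cluster.*

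Informally, a column of $C$ consists of a plateau of height $1/N$ and a spike at the labelled node. A function of degree $k$ cannot reduce the mass of the spike below $\epsilon^k$. A fraction $\epsilon$ of this mass crosses into another cluster, where it can outweigh the plateau on $N\epsilon^{k+1}$ nodes.

The logarithm appears when the graph is tree-like near the labelled node. At depth $t$ the spike then has mass $\epsilon^kt^{k-1}$, and the fraction that has crossed is $\epsilon t$. The depth can be as large as the logarithm of the number of affected nodes.

The last proposition concerns unbounded degree. Its two parts are proved in Appendices A and B.4.

**Proposition 2.7.** (a) *Let $\tau=1$ and $\alpha=\lceil8\theta^{-1}\log N\rceil$, and suppose $\alpha\epsilon\le1/6$. On every graph in $\mathcal G_{\theta,\nu}(N,\epsilon)$, the entries of $C_\tau$ satisfy*
$$\frac1{2N}\le c_{ij}\le\frac2{\nu N}\quad(i\sim j),\qquad 0\le c_{ij}\le\frac{2\alpha\epsilon}{\nu N}\quad(i\not\sim j).$$

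(b) *There is $\Xi=\Xi(\theta)$ such that the following holds for $\epsilon\le(1-\theta)/4$ and even $N\ge e^{\Xi/\epsilon}$. Some graph in $\mathcal G_{\theta,1/2}(N,\epsilon)$ has nodes $o_\pm$, one in each of its two clusters, and a set $B$ of at least $N-\sqrt N$ nodes, half in each cluster, such that $f(L)\mathbf e_{o_+}$ and $f(L)\mathbf e_{o_-}$ are constant on $B$ for every function $f$.*

### 2.4. Error Bounds For The Probit Method

Assumption 1.2 is in force throughout, with arbitrary $\gamma$ and $\psi$.

**Theorem 2.8 (Upper bound).** *Fix $\alpha\ge1$, $\theta$, $\nu$ and $J$. There is $\Xi_1$ such that, if $\Xi_1\epsilon\le\tau^2\le1/\log N$, then probit with covariance $C_\tau$ mislabels at most*
$$\Xi_1\,\rho_\tau\log^\alpha(2+\rho_\tau),\qquad\rho_\tau=N\epsilon\tau^{2\alpha},$$
*nodes of any graph in $\mathcal G_{\theta,\nu}(N,\epsilon)$.*

*Proof.* By Proposition 2.5(a), once $\epsilon/\tau^2$ is small enough, $C_\tau$ is $\Xi$-balanced for a constant $\Xi$. Also, the right side of (2.3) is $\gtrsim1/N$. By Lemma 2.2 there is therefore a constant $\xi>0$ such that every mislabelled node $i$ has $c_{ij}>\xi/N$ for some $j\in Z'$ with $j\not\sim i$. Now sum Proposition 2.5(b) over $j\in Z'$. $\square$

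For fixed $N$ the bound drops below one as $\tau\to0$ with $\epsilon=o(\tau^2)$, which is the regime of [10]. Taking $\alpha=k$ and $\tau^2=\Xi_1\epsilon$ gives Theorem 1.4(a).

**Theorem 2.9 (Lower bound).** *Fix $k\ge1$ and $\theta$, and let $K=2(k+1)(4k+1)$. There is $\xi>0$ with the following property. Suppose that $\epsilon\le\xi$, that $K$ divides $N$, and that $\rho=N\epsilon^{k+1}\ge1/\xi$. Then there is a graph in $\mathcal G_{\theta,1/K}(N,\epsilon)$, with one label in each of its $K$ clusters, on which probit mislabels at least*
$$\xi\,\rho\,\min\{\log\rho,\ \epsilon^{-1/(k+1)}\}^k$$
*nodes for every admissible rational $f$ of degree at most $k$.*

*If $f$ is finite and positive on $[0,2]$ and is chosen before the graph, the same bound holds with $K=2$.*

*Proof.* Apply Proposition 2.6 with $n=N/K$ and take the disjoint union of the test pairs. Since $\varrho=\rho/K$, the quantity $\varrho\omega^k$ is comparable to the stated bound.

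If $f$ is not constant, Lemma 2.4 shows that on some pair at least $\delta\varrho\omega^k$ nodes of each cluster receive a common label. One of these two sets is mislabelled.

If $f$ is constant, $\mathbf u^*$ vanishes off $Z'$. Then at least $n-1$ nodes are mislabelled, whereas $\varrho\omega^k\le n\epsilon$.

For the last assertion take $n=N/2$ and keep only a pair on which $f$ fails. $\square$

**Theorem 2.10 (Unbounded degree).** *Fix $\theta$, $\nu$ and $J$.*

(a) *If $\epsilon\log N$ is below a sufficiently small constant, then probit with the covariance of Proposition 2.7(a) makes no error on $\mathcal G_{\theta,\nu}(N,\epsilon)$.*

(b) *Give the clusters of the graph in Proposition 2.7(b) different labels, observed at $o_\pm$. Then probit mislabels at least $(N-\sqrt N)/2$ nodes for every admissible $f$.*

*Proof.* (a) The covariance is $(4/\nu)$-balanced with $\Delta=1/(2N)$, and (2.3) holds at every node. (b) By (2.2), $\mathbf u^*$ is constant on $B$. $\square$

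## 3. Multi-Class Classification: The One-Hot Method

The propositions of subsection 2.3 do not involve the likelihood. It therefore suffices to prove analogues of Lemmas 2.2 and 2.4.

### 3.1. Set-Up

There are now $M\ge2$ classes. The latent variable is a matrix $U=(u_{mi})\in\mathbb R^{M\times N}$ with rows $\mathbf u_m$. Node $i$ receives the least $m$ that maximizes $u^*_{mi}$.

The *margins* at $i$ form the vector $\mathbf t_i=(u_{l(i)i}-u_{mi})_{m\ne l(i)}$. The matrix $U^*$ minimizes
$$\mathcal J(U)=\tfrac12\sum_{m=1}^M\langle\mathbf u_m,C^{-1}\mathbf u_m\rangle+\sum_{j\in Z'}\ell(\mathbf t_j),\qquad \ell(\mathbf t)=-\log\int_{\mathbb R}\psi(x)\prod_m\Psi(x+t_m/\gamma)\,dx.\tag{3.1}$$
The function $\ell$ is convex [10, §3.4]. It is symmetric in its arguments and has continuous negative partial derivatives. Hence $U^*$ is unique, and
$$U^*=\sum_{j\in Z'}\breve{\mathbf a}_j\mathbf c_j^T.\tag{3.2}$$
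Here $\breve{\mathbf a}_j$ has the negative entry $\partial_m\ell(\mathbf t_j)$ in each position $m\ne y(j)$. In position $y(j)$ it has the entry $a_j:=-\sum_m\partial_m\ell(\mathbf t_j)>0$. From now on all margins are those of $U^*$.

### 3.2. Properties Of The One-Hot Minimizer

**Lemma 3.1.** *Lemma 2.2 holds for the one-hot method.*

*Proof.* By (3.2), every margin at $i$ satisfies
$$\sum_{j\sim i}a_jc_{ij}-2\sum_{j\not\sim i}a_jc_{ij}\ \le\ t_{im}\ \le\ 2\sum_ja_jc_{ij},\tag{3.3}$$
where the sums run over $j\in Z'$. Define $a$, $j_*$ and $A_r$ as in Lemma 2.2. Put
$$h=a\Delta,\qquad \ell_0(x)=\ell(x,\dots,x),\qquad g=-\ell_0'(h/2).$$

By (3.3), the margins at $j_*$ lie in $[7h/8,\,2J\Xi h]$. The tangent plane inequality for $\ell$ at $\mathbf t_{j_*}$, followed by monotonicity of $\ell$ and convexity of $\ell_0$, gives
$$\tfrac38ha\le\ell_0(h/2)-\ell(\mathbf t_{j_*})\le\ell_0(h/2)-\ell_0(2J\Xi h)\le2J\Xi h\,g.$$

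Suppose $A_r\le a/(16\Xi)$ and take $j\in Z'\cap\tilde Z_r$. By (3.3), the margins at $j$ lie in $[-h/8,\,h/4]$. The same argument at $\mathbf t_j$ gives
$$\tfrac58ha_j\ge\ell(\mathbf t_j)-\ell_0(h/2)\ge\ell_0(h/4)-\ell_0(h/2)\ge\tfrac14hg.$$
Combining the two displays yields $a_j\ge3a/(40J\Xi)$.

Thus $A_r\ge a/(16J\Xi)$ in every case. Under (2.3) the left side of (3.3) is then positive, so node $i$ is labelled correctly. $\square$

**Lemma 3.2.** *Consider a disjoint union of test pairs, with class $1$ on each $\tilde Z_+$ and class $2$ on each $\tilde Z_-$, and let $f$ be admissible. On each pair, $\mathbf u_1^*-\mathbf u_2^*$ is a positive multiple of $\mathbf v_f$.*

*Proof.* On each pair, $\mathcal J$ is unchanged by applying $\iota$ and exchanging the first two rows. By uniqueness, $\breve{\mathbf a}_{o_-}$ equals $\breve{\mathbf a}_{o_+}$ with its first two entries exchanged. The first entry of $\breve{\mathbf a}_{o_+}$ is positive and the second is negative, so the claim follows from (3.2). $\square$

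### 3.3. Error Bounds For The One-Hot Method

**Theorem 3.3.** *Theorems 2.8–2.10 hold for the one-hot method, with constants independent of $M$.*

*Proof.* Repeat their proofs with Lemmas 3.1 and 3.2 in place of Lemmas 2.2 and 2.4, and with (3.2) in place of (2.2). For Theorem 2.9, note that class $2$ is not predicted where $\mathbf v_f>0$, and class $1$ is not predicted where $\mathbf v_f<0$. $\square$

## 4. Conclusions

Up to constants, the best worst-case accuracy of probit and one-hot depends on the rational function only through its degree. Within a given degree, the Matérn family of [10] with $\tau^2\asymp\epsilon$ cannot be improved, even by fitting all coefficients to the data. Each additional degree increases the admissible number of nodes by a factor of order $1/\epsilon$. Beyond $N=e^{\Theta(1/\epsilon)}$, no function of the Laplacian suffices.

Our results concern the unnormalized Laplacian and a bounded number of labels in worst-case positions. The factor $\log^k\rho$ is proved sharp only for $N\le\exp(\epsilon^{-1/(k+1)})$, and we have not tracked how the constants depend on $k$. It would be of interest to find the rate when the number of labels grows or when their positions are random.

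## References

[1] Z. Allen-Zhu, S. Lattanzi and V. Mirrokni, *A local algorithm for finding well-connected clusters*, ICML, 2013.

[2] B. Beckermann and A. Townsend, *On the singular values of matrices with displacement structure*, SIAM J. Matrix Anal. Appl. 38 (2017).

[3] A. L. Bertozzi, B. Hosseini, H. Li, K. Miller and A. M. Stuart, *Posterior consistency of semi-supervised regression on graphs*, arXiv:2007.12809.

[4] A. L. Bertozzi, X. Luo, A. M. Stuart and K. C. Zygalakis, *Uncertainty quantification in graph-based classification of high dimensional data*, arXiv:1703.08816.

[5] M. Boedihardjo, S. Deng and T. Strohmer, *A performance guarantee for spectral clustering*, arXiv:2007.05627.

[6] V. Chen, M. M. Dunlop, O. Papaspiliopoulos and A. M. Stuart, *Dimension-robust MCMC in Bayesian inverse problems*, arXiv:1803.03344.

[7] M. M. Dunlop, D. Slepčev, A. M. Stuart and M. Thorpe, *Large data and zero noise limits of graph-based semi-supervised learning algorithms*, arXiv:1805.09450.

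[8] C. Godsil and G. Royle, *Algebraic Graph Theory*, Springer, 2001.

[9] S. Guattery and G. L. Miller, *On the quality of spectral separators*, SIAM J. Matrix Anal. Appl. 19 (1998).

[10] F. Hoffmann, B. Hosseini, Z. Ren and A. M. Stuart, *Consistency of semi-supervised learning algorithms on graphs: probit and one-hot methods*, arXiv:1906.07658.

[11] S. Karlin and J. McGregor, *Coincidence properties of birth and death processes*, Pacific J. Math. 9 (1959).

[12] S. Ling and T. Strohmer, *Certifying global optimality of graph cuts via semidefinite relaxation: a performance guarantee for spectral clustering*, arXiv:1806.11429.

[13] B. Nadler, N. Srebro and X. Zhou, *Semi-supervised learning with the graph Laplacian: the limit of infinite unlabelled data*, NIPS, 2009.

[14] A. J. Smola and R. Kondor, *Kernels and regularization on graphs*, COLT, 2003.

[15] G. Stampacchia, *Le problème de Dirichlet pour les équations elliptiques du second ordre à coefficients discontinus*, Ann. Inst. Fourier 15 (1965).

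[16] X. Zhou and M. Belkin, *Semi-supervised learning by higher order regularization*, AISTATS, 2011.

[17] X. Zhu, Z. Ghahramani and J. Lafferty, *Semi-supervised learning using Gaussian fields and harmonic functions*, ICML, 2003.

## Appendix A. Analysis Of Matérn Covariance Operators

Let $W_1$ collect the edges between clusters and let $D_1$ be its degree matrix. Write $L=L_0+D_1-W_1$. Then $2I\succeq L\succeq L_0\succeq\theta(I-\Pi)$. The matrix $e^{-tL}$ is symmetric and stochastic, and we denote its entries by $p_t(i,j)$.

**Lemma A.1.** *On every graph in $\mathcal G_{\theta,\nu}(N,\epsilon)$:*

(i) $p_t(i,j)\le e^{-\theta t}+1/(\nu N)$ *for all $i,j$;*

(ii) $p_t(i,j)\ge e^{-\epsilon t}(1/N-e^{-\theta t})$ *if $i\sim j$;*

(iii) *if $S$ is disjoint from the cluster of $j$, then*
$$\sum_{i\in S}p_t(i,j)\le\epsilon t\,\min\Big\{1,\ |S|\Big(e^{-\theta t/2}+\frac1{\nu N}\Big)\Big\}.$$

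*Proof.* (i) The vector $\mathbf v=e^{-tL}\mathbf e_j$ is a probability vector, so $\|\Pi\mathbf v\|^2\le1/(\nu N)$. Hence
$$\tfrac{d}{dt}\|\mathbf v\|^2=-2\langle\mathbf v,L\mathbf v\rangle\le-2\theta\big(\|\mathbf v\|^2-1/(\nu N)\big),$$
which gives $\|\mathbf v\|^2\le e^{-2\theta t}+1/(\nu N)$. Now apply Cauchy–Schwarz to $p_t(i,j)=\langle e^{-tL/2}\mathbf e_i,e^{-tL/2}\mathbf e_j\rangle$.

(ii) Entrywise, $-L\ge-L_0-\epsilon I$, and both sides have non-negative off-diagonal entries. Therefore $e^{-tL}\ge e^{-\epsilon t}e^{-tL_0}$ entrywise. The claim follows since $\|e^{-tL_0}-\Pi\|\le e^{-\theta t}$.

(iii) Duhamel's formula gives, entrywise,
$$e^{-tL}\le e^{-tL_0}+\int_0^te^{-(t-s)L}\,W_1\,e^{-sL_0}\,ds.$$
The first term vanishes between different clusters. The integrand has column sums at most $\epsilon$. One of its two exponentials runs for time at least $t/2$, and (i) applies to both $L$ and $L_0$. Its entries are therefore at most $\epsilon(e^{-\theta t/2}+1/(\nu N))$. $\square$

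We use the representation $C_\tau=\mathbb E\,e^{-\mathcal TL}$, where $\mathcal T$ has the Gamma density $\tau^{2\alpha}t^{\alpha-1}e^{-\tau^2t}/\Gamma(\alpha)$. In particular $c_{ij}\ge0$. With $E:=(1+\theta/(2\tau^2))^{-\alpha}$, parts (i) and (iii) give
$$c_{ij}\le E+\frac1{\nu N}\quad\text{for all }i,j,\qquad c_{ij}\le\frac{\alpha\epsilon}{\tau^2}\Big(E+\frac1{\nu N}\Big)\quad\text{if }i\not\sim j.\tag{A.1}$$

### A.1. Proof Of Proposition 2.5

(a) The upper bounds follow from (A.1).

Let $i\sim j$ and $\theta\tau^2t\in[2,3]$. Then $e^{-\theta t}\le N^{-2}$ and $\epsilon t\le3/\theta$, so $p_t(i,j)\gtrsim1/N$ by Lemma A.1(ii). The probability that $\theta\tau^2\mathcal T\in[2,3]$ depends only on $\alpha$ and $\theta$. Hence $c_{ij}\gtrsim1/N$. Every eigenvalue of $C_\tau$ is at least $(\tau^2/3)^\alpha$, so also $c_{jj}\gtrsim\Delta_0$.

(b) For $\beta\in\{\alpha-1,\alpha\}$ let $\mathbf v_\beta=\tau^{2\beta}(L+\tau^2I)^{-\beta}\mathbf e_j$. Put
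$$h=\frac{\xi}{2N},\qquad S=\{i:\ i\not\sim j,\ c_{ij}>h\},\qquad\lambda=\log(2+|S|).$$
We may assume that $S$ is non-empty. For fixed $q>0$ we have
$$\int_0^\infty t^{q-1}\min\{1,|S|e^{-\theta t/2}\}\,dt\lesssim\lambda^q.$$
Lemma A.1(iii) therefore gives
$$\langle\mathbf 1_S,\mathbf v_\beta\rangle\lesssim\epsilon\tau^{2\beta}\lambda^{\beta+1}+\frac{\epsilon|S|}{\tau^2N},\tag{A.2}$$
the case $\beta=0$ being trivial. The vector $W_1\mathbf 1_S$ has entries in $[0,\epsilon]$ and sum at most $\epsilon|S|$. So Lemma A.1(i) gives
$$\langle\mathbf 1_S,W_1\mathbf v_\alpha\rangle\lesssim\epsilon\tau^{2\alpha}\lambda^\alpha+\frac{\epsilon|S|}N.\tag{A.3}$$

We have $h|S|\le\langle\mathbf 1_S,\mathbf v_\alpha\rangle\le\alpha\epsilon/\tau^2$. If $\epsilon/\tau^2$ is small, then $|S|\le\nu N/2$, and the last term of (A.2) can be absorbed into $h|S|$. This yields
$$|S|\lesssim\rho_\tau\lambda^{\alpha+1}.\tag{A.4}$$
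Since $\lambda^{\alpha+1}\lesssim|S|^{1/2}$, it follows that $|S|\lesssim\rho_\tau^2$, and so $\lambda\lesssim\log(2+\rho_\tau)$.

We remove one logarithm from (A.4) by the truncation method of [15]. Let $\chi_i=\min\{c_{ij}-h,\,h\}$ on $S$, and $\chi_i=0$ elsewhere. The set $S$ occupies at most half of each cluster, so $\|\Pi\chi\|^2\le\|\chi\|^2/2$. On each cluster, $\chi$ is a non-decreasing $1$-Lipschitz function of $\mathbf v_\alpha$. Finally, $(L+\tau^2I)\mathbf v_\alpha=\tau^2\mathbf v_{\alpha-1}$ implies $L_0\mathbf v_\alpha\le\tau^2\mathbf v_{\alpha-1}+W_1\mathbf v_\alpha$ entrywise. These three facts give, in turn,
$$\tfrac\theta2\|\chi\|^2\le\langle\chi,L_0\chi\rangle\le\langle\chi,L_0\mathbf v_\alpha\rangle\le h\,\langle\mathbf 1_S,\ \tau^2\mathbf v_{\alpha-1}+W_1\mathbf v_\alpha\rangle.$$

Every node counted in (b) has $\chi_i=h$. By (A.2)–(A.4), the number of such nodes is
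$$\lesssim\rho_\tau\lambda^\alpha+\epsilon|S|\lesssim\rho_\tau\lambda^\alpha(1+\epsilon\lambda).$$
The claim follows because $\epsilon\lambda\lesssim\epsilon\log N\le1$. $\square$

### A.2. Proof Of Proposition 2.7(a)

Since $\log(1+\theta/2)\ge\theta/4$, we have $E\le N^{-2}$, and (A.1) gives the upper bounds. For $i\sim j$, Lemma A.1(ii) gives
$$c_{ij}\ge\frac{1-\alpha\epsilon}N-\frac1{N^2}\ge\frac1{2N}.\qquad\square$$

## Appendix B. Graphs On Which Other Covariance Operators Fail

Throughout, put $a_0=(1+\theta)/2$ and $b=\lceil64/(1-\theta)^2\rceil$.

A *layered graph* consists of a set $B$ and disjoint chains of sets $E_1,\dots,E_h$, each chain ending in $E_{h+1}=B$. Any two nodes of $B$ are joined with weight $a_0/|B|$. Consecutive sets in a chain are joined by a complete bipartite graph of constant weight. There are no other edges.

**Lemma B.1.** *Let $\epsilon\le(1-\theta)/4$. Suppose that, for $i\le h$, each node of $E_i$ sends total weight in $[a_0-\epsilon,a_0]$ to $E_{i+1}$ and at most $1/b$ to $E_{i-1}$. Then the Laplacian $\tilde L$ of the layered graph satisfies $\langle\mathbf v,\tilde L\mathbf v\rangle\ge\theta\|\mathbf v\|^2$ whenever $\mathbf v$ sums to zero over $B$. In particular its second eigenvalue is at least $\theta$.*

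*Proof.* The edges inside $B$ contribute $a_0\|\mathbf v|_B\|^2$, and the cross terms between $E_h$ and $B$ vanish. Off $B$, the diagonal of $\tilde L$ is at least $a_0-\epsilon$. For $i<h$, the block between $E_i$ and $E_{i+1}$ has norm at most $b^{-1/2}$ by the Schur test. The form is therefore at least $(a_0-\epsilon-2b^{-1/2})\|\mathbf v\|^2\ge\theta\|\mathbf v\|^2$. The last assertion follows from the min-max principle. $\square$

We prove Proposition 2.6 with two families of test pairs. A function that survives the first family must have $k$ poles, all close to the origin. The second family defeats every such function.

In B.1–B.3, $o(1)$ denotes a quantity that tends to zero with $\delta$, uniformly in $n$, $\epsilon$ and $f$. Implied constants do not depend on $\delta$. Let $s$ be the power of $b$ with $\delta\varrho\omega^k\le s<b\delta\varrho\omega^k$. Since $\epsilon\omega^{k+1}\le1$, we have
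$$\frac1\omega=o(1),\qquad\epsilon\omega=o(1),\qquad s\ge\sqrt\varrho,\qquad\frac sn\lesssim\delta\epsilon(\epsilon\omega)^k\le\frac{\delta\epsilon^k}\omega.\tag{B.1}$$

Say that $f$ *fails* on a test pair if $\mathbf v_f$ has a common strict sign on $s$ unlabelled nodes of each cluster. Adding a constant to $f$ changes $\mathbf v_f$ only at $o_\pm$. Failure is therefore unaffected by adding a constant to $f$ or multiplying it by a non-zero real number.

Let $\mathcal M=\{\epsilon(1+j/k):0\le j\le k\}$, and let $\mathcal A$ be a set of $3k+1$ equally spaced points in $[a_0,1]$, including the endpoints.

### B.1. The First Family: Stars

Let $V$ be a set of $n$ points. In it choose disjoint sets $\{o\},A,S,B_1,B_2,B_3$ with $|A|=|S|=s$ and $|B_i|=\lfloor n/4\rfloor\ge n/5$. The clusters are $V\times\{\pm\}$, and $o_\pm=(o,\pm)$.

Let $\sigma$ equal $\pm1$ on $V\times\{\pm\}$, and let $\pi_E^\pm$ be the uniform probability vector on $E\times\{\pm\}$. Define
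$$\mathbf p_\pm=\mathbf e_{o_\pm}-\pi^\pm_{B_1},\qquad\mathbf q_\pm=\pi_A^\pm-\pi_{B_2}^\pm+\epsilon\,(\pi_S^\mp-\pi_{B_3}^\mp).$$
These four vectors have disjoint supports and sum to zero on each cluster. For $a\in\mathcal A$ and $\mu\in\mathcal M$, set
$$L=a(I-\Pi)+\frac{\mu}{2n}\sigma\sigma^T-\frac1{20}\sum_\pm\big(\mathbf p_\pm\mathbf q_\pm^T+\mathbf q_\pm\mathbf p_\pm^T\big).\tag{B.2}$$
Put $\varsigma=\|\mathbf p_+\|\|\mathbf q_+\|/20$, so that $0<\varsigma=o(1)$.

We check that (B.2) defines a test pair in $\mathcal G_{\theta,1/2}(2n,\epsilon)$.

- The first two terms have off-diagonal entries $-(a-\mu/2)/n$ within clusters and $-\mu/(2n)$ between them. A positive entry of the last term involves a node of some $B_i$. It is at most $1/(4n)$ within clusters and at most $\epsilon/(4n)$ between them. Since $L\mathbf 1=0$, the matrix $L$ is a graph Laplacian.
- The last term has zero diagonal, and its rows sum to zero over each cluster. Hence all degrees are at most $a\le1$, and each node sends weight $\mu/2\le\epsilon$ to the other cluster.
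- Each induced Laplacian differs from $(a-\mu/2)(I-\Pi)$ by a matrix of norm at most $\varsigma$. Its second eigenvalue is therefore at least $a_0-o(1)\ge\theta$.
- Exchanging $+$ and $-$ is an automorphism.

**Lemma B.2.** *If $f$ does not fail on the pair (B.2), then*
$$\Big|\frac{f(a+\varsigma)-f(a-\varsigma)}{2\varsigma}\Big|\le\frac{20s}{\epsilon n}\,|f(\mu)-f(a)|.\tag{B.3}$$

*Proof.* Write
$$\mathbf e_{o_+}-\mathbf e_{o_-}=\frac\sigma n+\frac{\mathbf p_+-\mathbf p_-}{\|\mathbf p_+\|^2}+\mathbf r.$$
The vector $\mathbf r$ is orthogonal to $\mathbf 1,\sigma,\mathbf p_\pm$ and $\mathbf q_\pm$, so $L\mathbf r=a\mathbf r$. Also $L\sigma=\mu\sigma$.

The plane spanned by $\mathbf p_\pm$ and $\mathbf q_\pm$ is invariant under $L$, with eigenvalues $a+\varsigma$ and $a-\varsigma$. Denoting the difference quotient in (B.3) by $d$, we find
$$f(L)\mathbf p_\pm=\tfrac12\big(f(a+\varsigma)+f(a-\varsigma)\big)\mathbf p_\pm-\tfrac1{20}\,d\,\|\mathbf p_+\|^2\,\mathbf q_\pm.$$

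On $A\times\{+\}$ and on $S\times\{-\}$ we have $\mathbf r=-\sigma/n$. On these two sets $\mathbf v_f$ therefore equals
$$\frac{f(\mu)-f(a)}n-\frac d{20s}\qquad\text{and}\qquad-\frac{f(\mu)-f(a)}n-\frac{\epsilon d}{20s},$$
respectively. If (B.3) is violated, both numbers have the strict sign of $-d$, so $f$ fails. $\square$

### B.2. Location Of The Poles

The next step is an elementary relative of the lower bound in Zolotarev's problem on rational functions that are large on one set and small on another; see [2].

**Lemma B.3.** *Let $f$ be as in Proposition 2.6, and suppose that it fails on none of the pairs (B.2). Then $f$ has exactly $k$ finite poles $z_1,\dots,z_k$, counted with multiplicity, and $|z_j|=o(1/\omega)$ for all $j$. Moreover some $\mu\in\mathcal M$ satisfies $|\mu-z_j|\ge\epsilon/(2k)$ for all $j$.*

*Proof.* Write $f=P/Q$ in lowest terms. After adding a constant and rescaling, we may assume that the coefficient vectors of $P$ and $Q$ are orthonormal. Define
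$$\Phi(x)=Q(x)\,\frac{P(x+\varsigma)Q(x-\varsigma)-P(x-\varsigma)Q(x+\varsigma)}{2\varsigma},$$
interpreted as $Q\,(P'Q-PQ')$ when $\varsigma=0$. This polynomial has degree at most $3k$.

For any orthonormal pair $P,Q$ and any $\varsigma\in[0,1]$, the polynomial $\Phi$ is non-zero. Indeed, a non-constant rational function is not periodic and has a non-zero derivative. Since $|\mathcal A|=3k+1$, continuity and compactness give $\max_{a\in\mathcal A}|\Phi(a)|\gtrsim1$.

Multiply (B.3) by $|Q(a-\varsigma)Q(a+\varsigma)Q(a)Q(\mu)|$ and use (B.1). We obtain
$$|Q(\mu)|\lesssim\frac s{\epsilon n}\lesssim\frac{\delta\epsilon^{k-1}}\omega\qquad\text{for every }\mu\in\mathcal M.$$

Now factor $Q(x)=q\prod_{j\le k'}(x-z_j)$, where $k'\le k$. The normalization of $Q$ gives $|q|\prod_j(1+|z_j|)\ge1$. The $k+1$ open discs of radius $\epsilon/(2k)$ centred at the points of $\mathcal M$ are disjoint, so one of them contains no $z_j$. Its centre $\mu$ satisfies $|\mu-z_j|\gtrsim\epsilon+|z_j|$ for all $j$. Consequently
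$$\prod_{j\le k'}\frac{\epsilon+|z_j|}{1+|z_j|}\lesssim\frac{\delta\epsilon^{k-1}}\omega.$$
Every factor lies in $[\epsilon,1]$. For small $\delta$ this forces $k'=k$, and then every factor is $\lesssim\delta/\omega$. $\square$

### B.3. The Second Family: Tree-Like Graphs

These graphs resemble the products of a double tree with a path used in [9]. Put
$$R=\lceil4/\theta\rceil,\qquad T=\Big\lfloor\frac{\omega}{2R^k\log b}\Big\rfloor\asymp\omega,$$
and let $h\in\{T,RT,\dots,R^{k-1}T\}$. By (B.1), $b^h\le e^{\omega/2}\le s$.

Build a layered graph on $n$ nodes with two identical chains $F$ and $F'$, whose first nodes are $o$ and $o'$. The chain $F$ has $E_1=\{o\}$ and $|E_i|=sb^{i-h}$ for $2\le i\le h$, so $|F|\le2s$. Each node of $E_i$ sends total weight $a_0$ to $E_{i+1}$. Let $\tilde L$ be the Laplacian of this graph.

For $\mu\in\mathcal M$, take two copies of this graph, indexed by $\pm$, and join corresponding nodes with weight $\mu/2$. The labelled nodes are $o_+=(o,+)$ and $o_-=(o',-)$. They are exchanged by the automorphism that swaps both the copies and the chains. All degrees are at most $a_0+1/b+o(1)\le1$. By Lemma B.1 we have a test pair in $\mathcal G_{\theta,1/2}(2n,\epsilon)$.

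This family has $k(k+1)$ members. Together with the $(3k+1)(k+1)$ stars, it completes the list.

*Proof of Proposition 2.6.* Suppose that $f$ fails on no star, and take $\mu$ from Lemma B.3. We show that $f$ fails on the second family for this $\mu$ and some $h$.

Fix $x\in E_h\subset F$. Split $\mathbf e_{o_+}-\mathbf e_{o_-}$ into its even and odd parts under exchange of the copies. This gives $\mathbf v_f(x,\pm)=\frac12(X\pm Y)$, where
$$X=\big[f(\tilde L)(\mathbf e_o-\mathbf e_{o'})\big]_x,\qquad Y=\big[f(\tilde L+\mu I)(\mathbf e_o+\mathbf e_{o'})\big]_x.$$
These numbers do not depend on the choice of $x$, and $|E_h|=s$. It therefore suffices to prove that $|Y|<|X|$.

*Step 1: the resolvent.* Let $H$ be the principal submatrix of $\tilde L$ on $F$. By Lemma B.1, $\theta I\preceq H\preceq2I$. On vectors that are constant on each $E_i$, it acts as a tridiagonal $h\times h$ matrix with eigenvalues $\lambda_1,\dots,\lambda_h\in[\theta,2]$. Define
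$$g(z)=\prod_{i=1}^h\Big(1-\frac z{\lambda_i}\Big)^{-1},\qquad t=\sum_{i=1}^h\frac1{\lambda_i}\in\Big[\frac h2,\frac h\theta\Big].$$
The function $g$ is the classical transform of a birth and death passage time [11]. Since $h\lesssim T$, we have uniformly for $|z|\le2/T$
$$g(z)=(1+o(1))\,e^{tz},\qquad g'(z)=(1+o(1))\,te^{tz},\qquad|e^{tz}|\lesssim1.\tag{B.4}$$

By Cramer's rule, $[(H-z)^{-1}\mathbf e_o]_x$ is a constant multiple of $g(z)$. The identity $H\mathbf 1=a_0\mathbf 1_{E_h}$ determines the constant at $z=0$, and so
$$[(H-z)^{-1}\mathbf e_o]_x=\frac{g(z)}{a_0s}.$$

Now let $1/(2T)\le|z|\le2/T$. By antisymmetry, $(\tilde L-z)^{-1}(\mathbf e_o-\mathbf e_{o'})$ vanishes on $B$. Hence
$$\big[(\tilde L-z)^{-1}(\mathbf e_o-\mathbf e_{o'})\big]_x=\frac{g(z)}{a_0s}.\tag{B.5}$$

The vector $\mathbf v=(\tilde L-z)^{-1}(\mathbf e_o+\mathbf e_{o'})$ takes a constant value $v_B$ on $B$ and is the same on both chains. On $F$ it equals
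$$(H-z)^{-1}\mathbf e_o+v_B\,\mathbf r,\qquad\text{where }\mathbf r=a_0(H-z)^{-1}\mathbf 1_{E_h}.$$
We have $\|\mathbf r\|\lesssim\sqrt s$, and $\mathbf r$ is constant on $E_h$. Thus $|r_x|\lesssim1$ and $|\mathbf 1^T\mathbf r|\lesssim s=o(n)$.

Summing the equation for $\mathbf v$ over all nodes gives $-z\mathbf 1^T\mathbf v=2$. The identity $H\mathbf 1=a_0\mathbf 1_{E_h}$ gives $z\mathbf 1^T(H-z)^{-1}\mathbf e_o=g(z)-1$. Together these yield
$$z\,v_B\,\big(|B|+2\cdot\mathbf 1^T\mathbf r\big)=-2g(z).$$
So $|v_B|\lesssim T/n$, and
$$\big[(\tilde L-z)^{-1}(\mathbf e_o+\mathbf e_{o'})\big]_x=\frac{g(z)}{a_0s}+\mathcal O\Big(\frac Tn\Big).\tag{B.6}$$

*Step 2: the size of $f$.* By Lemma B.3 we may subtract $f(\infty)$ and write
$$f(z)=\frac{\sum_{j<k}\beta_jz^j}{\prod_{j\le k}(z-z_j)},\qquad\Lambda:=\max_{0\le j<k}|\beta_j|\,T^{k-1-j}>0.$$
Let $\Gamma$ be the circle $|z|=1/T$. It encloses $\mu$ and all the poles. On $\Gamma$ we have
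$$f(z)=(1+o(1))\sum_{j<k}\beta_jz^{j-k},\qquad|f(z)|\lesssim\Lambda T.\tag{B.7}$$
The choice of $\mu$ gives $|f(\mu)|\lesssim\Lambda T(\epsilon T)^{-k}$. Since $\epsilon T=o(1)$, (B.1) implies
$$\frac sn\big(|f(\mu)|+\Lambda T\big)\lesssim\delta\,\epsilon T\Lambda=o(\mu t\Lambda).\tag{B.8}$$

*Step 3: comparison of $X$ and $Y$.* The function $f$ is analytic outside $\Gamma$ and vanishes at infinity. Therefore $\frac1{2\pi i}\oint_\Gamma\frac{f(z)}{\lambda-z}\,dz$ equals $f(\lambda)$ for $\lambda$ outside $\Gamma$, and equals zero for $\lambda$ inside.

For both $\tilde L$ and $\tilde L+\mu I$, the only eigenvalue inside $\Gamma$ is that of the constant vector. By (B.5)–(B.7),
$$a_0sX=\frac1{2\pi i}\oint_\Gamma f(z)g(z)\,dz,$$
$$a_0sY=\frac1{2\pi i}\oint_\Gamma f(z)g(z-\mu)\,dz+\frac{2a_0s}nf(\mu)+\mathcal O\Big(\frac{s\Lambda T}n\Big).$$

Introduce the real polynomial
$$\phi(t)=\frac1{2\pi i}\oint_\Gamma\sum_{j<k}\beta_jz^{j-k}e^{tz}\,dz=\sum_{j<k}\beta_j\frac{t^{k-1-j}}{(k-1-j)!}.$$
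By (B.4) and $\mu t=o(1)$, we have $g(z)-g(z-\mu)=(1+o(1))\,\mu te^{tz}$ on $\Gamma$. Using (B.7) and (B.8), we obtain
$$a_0sX=\phi(t)+o(\Lambda),\qquad a_0s(X-Y)=\mu t\,\big(\phi(t)+o(\Lambda)\big).\tag{B.9}$$

*Step 4: the choice of $h$.* For $h=R^jT$, the ratio $t/T$ lies in $[R^j/2,\,R^j/\theta]$. These $k$ intervals are bounded and at mutual distance at least $1$. The polynomial $y\mapsto\phi(Ty)$ has degree less than $k$ and a coefficient of size at least $\Lambda/(k-1)!$. By Lagrange interpolation, $|\phi(t)|\gtrsim\Lambda$ for one of the $k$ values of $h$.

For this $h$ and small $\delta$, (B.9) gives $X\neq0$ and
$$Y=\big(1-(1+o(1))\,\mu t\big)X.$$
Since $0<\mu t=o(1)$, we conclude that $|Y|<|X|$. $\square$

### B.4. Proof Of Proposition 2.7(b)

We construct an equitable partition [8] whose largest cell is shared equally by the two clusters.

Let $h=\lceil1/\epsilon\rceil$. Take disjoint sets $V_0,\dots,V_{h-1}$ with
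$$|V_0|=2h,\qquad|V_i|=b\,\lceil h/i\rceil\,|V_{i-1}|,$$
together with a second copy of each. Since $h^h/h!\le e^h$, these sets contain at most $8h(2be)^h$ nodes in total. This is at most $\sqrt N$ if $\Xi$ is large. The remaining nodes form $B=V_h$.

For $0\le i\le h$, split $V_i$ into a part $V_i^-$ containing the fraction $i/(2h)$ of its nodes, and its complement $V_i^+$. Put $V_i^\pm$ in the cluster $\pm$.

Between $V_{i-1}$ and $V_i$ place total weight $a_0|V_{i-1}|$. Divide it among three complete bipartite graphs of constant weight:

- the fraction $1-i/(2h)$ between $V_{i-1}^+$ and $V_i^+$;
- the fraction $(i-1)/(2h)$ between $V_{i-1}^-$ and $V_i^-$;
- the fraction $1/(2h)$ between $V_{i-1}^+$ and $V_i^-$.

Attach the second copies to the same set $B$ in the same way, with the two clusters exchanged. Finally, join any two nodes in the same half of $B$ with weight $2a_0/|B|$.

Every node of $V_{i-1}$ sends weight $a_0$ to $V_i$. Every node of $V_i$ sends weight $a_0|V_{i-1}|/|V_i|\le1/b$ to $V_{i-1}$. Hence all degrees are at most $a_0+2/b\le1$.

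A node of $V_{i-1}^+$ sends weight at most $1/h\le\epsilon$ to the other cluster. A node of $V_i^-$ sends weight $a_0|V_{i-1}|/(i|V_i|)\le1/h$ to the other cluster. The clusters have equal size, and each is a layered graph satisfying Lemma B.1. The graph therefore lies in $\mathcal G_{\theta,1/2}(N,\epsilon)$.

Consider the vectors that are constant on each of $V_1,\dots,V_{h-1}$, on each of their copies, and on $B$, with arbitrary values on $V_0$ and its copy. All edges between $V_0$ and $V_1$ have the same weight $a_0/|V_1|$. Together with the weights computed above, this shows that these vectors form a subspace invariant under $L$, and hence under every $f(L)$.

Choose $o_+$ in $V_0$ and $o_-$ in its copy. Then $\mathbf e_{o_\pm}$ lie in this subspace, so $f(L)\mathbf e_{o_\pm}$ are constant on $B$. $\square$
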